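\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\title{\textbf{A Local Proof of Identification for Poisson Regression under Multivariate Normal Sample Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newtheorem*{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the identification theorem of Morozov (2026) for Poisson regression with any number of selection equations. The theorem assumes jointly normal errors with a nonsingular selection correlation matrix, an identified selection subsystem, a regressor support that contains an open set, and selection slopes of full row rank. It states that the conditional mean of the observed outcome then determines the outcome coefficients, with half the error variance absorbed in the intercept, and the covariances between the outcome and selection errors. No exclusion restriction is needed.

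The original proof extends the conditional mean beyond the support by analytic continuation and then takes two families of limits at infinity. Our proof needs neither step. It stays inside the support and applies the product rule to one differential equation for the normal distribution function. Under the same conditions, it also shows how to recover the covariances by solving a $3\times3$ linear system for each selection equation.
\end{abstract}

\section{Introduction}

Many economic outcomes, such as patents, trips and doctor visits, are recorded as counts and are usually analysed with an exponential regression function \citep{cameron2013}. Often the count is available only for units that pass one or more selection stages. If the unobserved determinants of selection also affect the count, the regression function in the selected sample contains a correction term, and this term has to be separated from the direct effect of the regressors.

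For continuous outcomes, the standard correction is due to \citet{heckman1979}. \citet{greene1994} and \citet{terza1998} studied count outcomes with one selection equation. In Terza's model the correction is a ratio of two normal distribution functions. \citet{morozov2026} extended this model to any number of correlated selection equations and proposed two-step estimators for it. The consistency arguments for these estimators rest on an identification theorem: under normality and suitable support and rank conditions, the outcome parameters are identified even if every regressor enters every equation.

A result of this kind requires proof, since a nonlinear regression function need not determine its parameters. \citet{papadopoulos2008} describe identification failures in related models for underreported counts. Morozov's proof uses the real analyticity of the multivariate normal distribution function and the identity theorem to extend an equality of conditional means to the whole space. It then sends all selection indices to infinity to obtain the regression coefficients, and all but one to infinity to obtain each covariance. The limiting steps belong to the tradition of identification at infinity \citep{chamberlain1986,heckman1990}. More recently, \citet{dolgikh2026} also combined analyticity with limits to identify sequential multivariate probit models. To our knowledge, Morozov's is the only published proof of the theorem considered here.

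The present paper proves the same theorem, under the same conditions, by a local calculation. If two parameter values gave the same conditional mean, the normal distribution function would solve two second-order differential equations. Their difference is a linear relation among three eigenfunctions with distinct eigenvalues, so its coefficients vanish. This gives equality of all the covariances, and equality of the regression coefficients follows by cancellation.

Both ingredients are known. The differential equation appears, in a different parametrization, in \citet[Theorem~7]{koyama2015}, where it is used to compute orthant probabilities. The eigenfunctions come from the raising and lowering argument for the harmonic oscillator \citep{dirac1958}. Our contribution is their use for identification. We verify both directly, so the proof relies only on calculus and linear algebra.

\section{Count data model with multivariate sample selection}

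\subsection{Model}

We use the model of \citet{morozov2026} and omit the observation index. Let $Z$ be a vector of $k$ continuous regressors. For a value $z\in\R^k$, put
\[
x(z)=(1,z')',
\qquad
\eta(z)=c+Az,
\]
where $c\in\R^m$ and the $m\times k$ matrix $A$ contain the coefficients of the $m$ selection equations. The selection variables are
\[
s_j=\I\{\eta_j(Z)+u_j\geq0\},\qquad j=1,\ldots,m.
\]
We write $S=1$ if all of them equal one. The observed count $y$ equals the latent count $y^*$ when $S=1$ and is missing otherwise. The latent count satisfies
\[
\E[y^*\mid Z,\varepsilon,u]=\exp\{x(Z)'\beta^{str}+\varepsilon\}.
\]
The errors are independent of $Z$, and
\[
\begin{pmatrix}\varepsilon\\ u\end{pmatrix}
\sim
\mathcal N\left[
\begin{pmatrix}0\\0\end{pmatrix},
\begin{pmatrix}\sigma^2&\delta'\\ \delta&R\end{pmatrix}
\right],
\]
where $R$ is a correlation matrix.

Denote by $F=\Phi_m(\cdot\,;R)$ the distribution function of $\mathcal N(0,R)$. Let $\beta$ be the vector $\beta^{str}$ with $\sigma^2/2$ added to its intercept. The calculation in Appendix~\ref{app:mgf} gives the conditional mean in the selected sample:
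\begin{equation}
\mu(z;\beta,\delta)
=\E[y\mid Z=z,S=1]
=\exp\{x(z)'\beta\}\,\frac{F(\eta(z)+\delta)}{F(\eta(z))}.
\label{eq:mean}
\end{equation}

\subsection{Identification of the outcome parameters}

The conditions are those of \citet[Section~2.2]{morozov2026}:

\begin{itemize}
\item[\textbf{A1.}] The parameters $(c,A,R)$ of the selection equations are identified.
\item[\textbf{A2.}] The errors have the normal law given above, $R$ is positive definite, and $\sigma^2>0$.
\item[\textbf{A3.}] There is a nonempty open set $U\subseteq\R^k$ inside the support of $Z$.
\item[\textbf{A4.}] $\operatorname{rank}(A)=m$.
\end{itemize}

\begin{theorem}[\citealp{morozov2026}]
Let A1--A4 hold. If $\mu(z;\beta,\delta)=\mu(z;\widetilde\beta,\widetilde\delta)$ for every $z$ in the support of $Z$, then
\[
\widetilde\beta=\beta,\qquad\widetilde\delta=\delta.
\]
\end{theorem}

Almost sure equality in the selected sample is enough as well. The selection probability is positive, so such an equality holds on a dense subset of the support, and both means are continuous.

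The complete proof is in Appendix~\ref{app:identification}. Its idea is already visible for $m=1$, where $F$ is the standard normal distribution function $\Phi$ with density $\phi$. Equal means give $\Phi(t)=e^{a+bt}\Phi(t+d)$ on an interval, for some constants $a,b$ and $d=\delta-\widetilde\delta$. The equation $\Phi''+t\Phi'=0$ can be used at both $t$ and $t+d$. Subtracting the two resulting equations leaves
\[
(b-d)\,\phi+b\,(t\Phi+\phi)=(b-d)\,b\,\Phi .
\]
The functions $\phi$, $t\Phi+\phi$ and $\Phi$ are linearly independent, so $b=d=0$. For general $m$, the same calculation is made once for each selection equation.

\subsection{Recovery of structural parameters}
\label{sec:recovery}

Under A1--A4, the argument also yields a way to compute $\delta$ from the population mean. For $j=1,\ldots,m$, define the operators
\begin{equation}
D_j=\frac{\partial}{\partial t_j},
\qquad
L_j=t_j+\sum_{\ell=1}^m R_{j\ell}\frac{\partial}{\partial t_\ell},
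\label{eq:operators}
\end{equation}
where $t_j$ acts by multiplication. Take $z_0\in U$ and put
\begin{equation}
z(t)=z_0+A'(AA')^{-1}\bigl(t-\eta(z_0)\bigr),
\qquad\text{so that}\qquad \eta(z(t))=t.
\label{eq:section}
\end{equation}
The function $g(t)=\mu(z(t);\beta,\delta)F(t)$ is known for $t$ near $\eta(z_0)$. Appendix~\ref{app:recovery} shows that there are unique numbers $p_j,q_j,r_j$ such that
\begin{equation}
L_jD_jg=p_j\,D_jg+q_j\,L_jg+r_j\,g
\label{eq:linear}
\end{equation}
near this point, and that they are determined by evaluating \eqref{eq:linear} at three suitable points. With $p=(p_1,\ldots,p_m)'$ and $q=(q_1,\ldots,q_m)'$,
\[
\delta=Rq-p.
\]
Once $\delta$ is known, \eqref{eq:mean} gives the affine function $x(z)'\beta$ on $U$, and hence $\beta$.

If, in addition, $y^*$ is Poisson given $(Z,\varepsilon,u)$, the remaining parameters follow from the second factorial moment, as in \citet{morozov2026}. By Appendix~\ref{app:mgf},
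\begin{equation}
\E[y(y-1)\mid Z=z,S=1]
=\exp\{2x(z)'\beta+\sigma^2\}\,\frac{F(\eta(z)+2\delta)}{F(\eta(z))}.
\label{eq:second}
\end{equation}
This determines $\sigma^2$, the correlations $\delta_j/\sigma$, and the structural intercept $\beta_0-\sigma^2/2$.

\section{Conclusion}

Under A1--A4, identification of the count data model with multivariate sample selection follows from a fixed number of differentiations for each selection equation. The calculation can be made on any open subset of the regressor support. It does not require the analyticity of the normal distribution function or its behaviour at infinity.

The argument is specific to normal selection errors, and equation \eqref{eq:linear} is a statement about the population. Future work could examine whether an integrated form of this equation provides useful starting values for two-step estimators.

\appendix

\section{Moments in the selected sample}
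\label{app:mgf}

We recall a standard calculation \citep{tallis1961}. For $r\in\R$, the weight $W=\exp\{r\varepsilon-r^2\sigma^2/2\}$ has mean one, and
\[
\E[We^{h'u}]=\exp\{rh'\delta+h'Rh/2\},\qquad h\in\R^m.
\]
Thus $u$ has law $\mathcal N(r\delta,R)$ after reweighting by $W$. By the symmetry of the normal law, with inequalities taken componentwise,
\[
\E\bigl[e^{r\varepsilon}\mid u\geq-\eta\bigr]
=e^{r^2\sigma^2/2}\,\frac{F(\eta+r\delta)}{F(\eta)}.
\]
The case $r=1$ and iterated expectations give \eqref{eq:mean}. A Poisson variable with mean $\nu$ has second factorial moment $\nu^2$, so the case $r=2$ gives \eqref{eq:second}.

\section{Proof of identification}
\label{app:identification}

By A1, the two parameter pairs share $(c,A,R)$. Cancelling the denominator in \eqref{eq:mean} gives
\begin{equation}
F(\eta(z)+\widetilde\delta)=e^{x(z)'(\beta-\widetilde\beta)}F(\eta(z)+\delta),
\qquad z\in U.
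\label{eq:equal}
\end{equation}
It suffices to show that $d=\delta-\widetilde\delta$ is zero. Indeed, the affine function $x(z)'(\beta-\widetilde\beta)$ then vanishes on the open set $U$, so $\widetilde\beta=\beta$.

By A4, the affine map $z(\cdot)$ in \eqref{eq:section} is well defined. Substituting $z=z(t-\widetilde\delta)$ into \eqref{eq:equal}, we find $a\in\R$ and $b\in\R^m$ such that
\begin{equation}
F(t)=e^{a+b't}F(t+d)
\label{eq:shift}
\end{equation}
on an open neighbourhood $V$ of $\eta(z_0)+\widetilde\delta$. Fix $j$, and write $D=D_j$ and $L=L_j$ for the operators in \eqref{eq:operators}.

\paragraph{Step 1: the differential equation.} We have
\begin{equation}
DL=LD+1,\qquad DF>0,\qquad LDF=0.
\label{eq:facts}
\end{equation}
The first identity is the product rule. For the other two, let $\varphi$ be the density of $\mathcal N(0,R)$. Then $DF(t)$ is the integral of $\varphi(t+v)$ over $v_\ell\leq0$, $\ell\neq j$, with $v_j=0$; for $m=1$ it is just $\varphi(t)$. Hence $DF>0$. Since $R\nabla\varphi(t)=-t\varphi(t)$, the operator $L$ sends the integrand to $-v_j\varphi(t+v)=0$. The Gaussian decay of $\varphi$ and its derivatives makes $F$ smooth and permits differentiation under the integral.

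\paragraph{Step 2: a linear relation.} Put $\kappa_j=(Rb-d)_j$. For any smooth $f$, the product rule gives
\begin{equation}
\begin{aligned}
(D-b_j)\bigl[e^{a+b't}f(t+d)\bigr]&=e^{a+b't}(Df)(t+d),\\
(L-\kappa_j)\bigl[e^{a+b't}f(t+d)\bigr]&=e^{a+b't}(Lf)(t+d).
\end{aligned}
\label{eq:product}
\end{equation}
Because $LDF=0$, the operator $(L-\kappa_j)(D-b_j)$ annihilates the right side of \eqref{eq:shift}. It therefore annihilates $F$ on $V$. Expanding it and using $LDF=0$ again, we obtain
\begin{equation}
\kappa_j\,DF+b_j\,LF=\kappa_jb_j\,F\qquad\text{on }V.
\label{eq:relation}
\end{equation}

\paragraph{Step 3: its coefficients vanish.} Let $N=LD$. By \eqref{eq:facts},
\begin{equation}
\begin{aligned}
NF&=0,\\
N(DF)&=(DL-1)DF=-DF,\\
N(LF)&=L(LD+1)F=LF.
\end{aligned}
\label{eq:eigen}
\end{equation}
Applying $N$ to \eqref{eq:relation} once, and then a second time, gives
\[
-\kappa_j\,DF+b_j\,LF=0,
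\qquad
\kappa_j\,DF+b_j\,LF=0
\qquad\text{on }V.
\]
So $\kappa_jDF$ and $b_jLF$ both vanish on $V$. Since $DF>0$ and $D(LF)=F>0$, it follows that $\kappa_j=b_j=0$. This holds for every $j$, so $b=0$ and $Rb-d=0$. Hence $d=0$, which proves the theorem. \qed

\section{Derivation of the recovery formula}
\label{app:recovery}

This appendix justifies the formula for $\delta$ in Section~\ref{sec:recovery}. It is not needed for the theorem.

By \eqref{eq:mean} and \eqref{eq:section}, $g(t)=e^{a+b't}F(t+\delta)$, where now $a+b't=x(z(t))'\beta$. Put $\kappa=Rb-\delta$. Formula \eqref{eq:product} with $d=\delta$ gives $(L_j-\kappa_j)(D_j-b_j)g=0$. This is \eqref{eq:linear} with
\[
p_j=\kappa_j,\qquad q_j=b_j,\qquad r_j=-\kappa_jb_j,
\]
and therefore $Rq-p=\delta$.

It remains to check uniqueness. None of $D_jF$, $L_jF$ and $F$ vanishes identically on a nonempty open set, because $D_jF>0$ and $D_jL_jF=F>0$. By \eqref{eq:eigen}, they are eigenfunctions of $L_jD_j$ with distinct eigenvalues, so they are linearly independent on every such set. By \eqref{eq:product}, the same is true of $(D_j-b_j)g$, $(L_j-\kappa_j)g$ and $g$, and hence of $D_jg$, $L_jg$ and $g$. The vectors $(D_jg(t),L_jg(t),g(t))$ therefore span $\R^3$ as $t$ ranges over any neighbourhood of $\eta(z_0)$. At three points where these vectors form a basis, \eqref{eq:linear} is a nonsingular linear system for $(p_j,q_j,r_j)$.

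\end{document}
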